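# Determinacy, Arithmetic, and Binary Variables in PDGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure of a probabilistic dependency graph (PDG) *determines* a query if, whatever strictly positive cpds are placed on its edges, all distributions consistent with them give the same answer. We ask how this depends on the number of values the variables take. For binary variables, and edges with at most two sources and three variables, deciding determinacy of a two-variable marginal is complete for the universal theory of the reals. It remains coNP-hard at bounded tree-width. If the cpds must be rational, deciding whether determinacy fails is equivalent to Hilbert's tenth problem over $\mathbb Q$. By contrast, if edges have at most $m\ge1$ sources and every variable has at least $2m$ values, determinacy does not depend on the value sets and is decidable in polynomial time. So with two sources, binary variables are hard and four-valued ones are easy. The ternary case remains open.

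## 1 Introduction

A probabilistic dependency graph [2] is an arbitrary collection of conditional probability distributions (cpds). Many joint distributions may fit these equally well, so the answer to a query can come either from the cpds or from the rule used to break ties. The draft [1] approaches this distinction from two sides. It observes that all best-fitting distributions agree along the edges (its Prop 3.3), and it proposes three rules, called MAC, for deriving further cpds.

Those rules never mention how many values a variable has. In the present paper, we ask whether they can afford not to: *does what follows from the edges of a PDG depend on the sizes of its variables?* Experience with Bayesian networks suggests that it does not, since d-separation is complete even for binary variables [12]. The answer for PDGs is very different. Binary variables can carry out arbitrary arithmetic, and a few more values remove this ability.

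Whether conditionals determine a *joint* distribution is a classical question, studied by Besag [4], by Gelman and Speed [5], and in the survey [6]. More recent work treats the complexity of compatibility [13] and the incompleteness of the do-calculus [14]. We know of no earlier complexity result for determinacy over fixed value sets. Our universality theorem is in the tradition of Mnëv [9] and Sturmfels [10]. Its closest relative is Boege's theorem that implication of Gaussian conditional independence is $\forall\mathbb R$-complete [11]. Our structures assert no independence at all, so we need a different source of equations.

### Outline

We begin by defining determinacy and relating it to inconsistency (Section 2). We then show that binary structures can encode any polynomial equation over any subfield of $\mathbb R$ (Theorem 3.3), and derive the hardness results. Finally, we show that $2m$ values suffice to make the problem easy when edges have at most $m$ sources (Theorem 4.1). Proofs are in Appendix A.

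### Notation and PDGs

As in [3], we work with directed hypergraphs. A *structure* $\mathcal G$ consists of finitely many variables, each with a finite set of values, and edges $S\to T$ between sets of variables. The elements of $S$ are the *sources* of the edge, and $S\cup T$ is its *scope*. We identify $S\to T$ with $S\to T\setminus S$, and write $uv$ for $\{u,v\}$.

A PDG $\mathcal M$ on $\mathcal G$ gives each edge a cpd $p(T\mid S)$ and a confidence $0<\beta<\infty$. (The weights $\alpha$ will play no role.) It is *positive* if all entries of its cpds are positive. A distribution $\mu$ *matches* $p$ if $\mu(s,t)=\mu(s)\,p(t\mid s)$ for all $s,t$. We write $\{\!\{\mathcal M\}\!\}$ for the set of distributions matching every cpd of $\mathcal M$. The incompatibility of $\mu$ is

$$Inc_{\mathcal M}(\mu)=\sum_{S\to T}\beta\,\boldsymbol D\big(\mu(S,T)\,\|\,\mu(S)\,p(T\mid S)\big).$$

Its minimum is the inconsistency $\langle\!\langle\mathcal M\rangle\!\rangle_0$, and its set of minimizers is $[\![\mathcal M]\!]^*_0$.

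## 2 Determinacy via Inconsistency

**Definition 2.1.** A PDG $\mathcal M$ *settles* the query $X\to Y$ if some cpd $q(Y\mid X)$ is matched by every $\mu\in\{\!\{\mathcal M\}\!\}$. A structure *determines* the query if every positive PDG on it settles the query. For a subfield $K\subseteq\mathbb R$, it determines the query *over $K$* if every positive PDG on it with cpd entries in $K$ does so. □

This says nothing directly about inconsistent PDGs, but it turns out to govern them as well.

**Prop 2.1.** *$\mathcal G$ determines $X\to Y$ if and only if, for every positive PDG $\mathcal M$ on $\mathcal G$, consistent or not, some cpd $q(Y\mid X)$ is matched by every $\mu\in[\![\mathcal M]\!]^*_0$. For $X=\emptyset$, this holds if and only if $p(Y)\mapsto\langle\!\langle\mathcal M+p\rangle\!\rangle_0$ has a unique minimizer for every such $\mathcal M$.*

Corollary 2.4.1 of [1] asserts this uniqueness without a hypothesis, but it already fails for a PDG with no edges. For unconditional queries, determinacy is exactly the missing hypothesis on the structure.

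> **Example 1.** Take variables $a,a',b,b'$, an edge $\emptyset\to v$ for each variable $v$, and the edges
> $$\emptyset\to aa',\qquad \emptyset\to bb',\qquad ab\to a',\qquad a'b\to b',\qquad a'b'\to a,\qquad ab\to b'.$$
> If the variables are binary, this structure determines $\emptyset\to ab'$. If they have four values, it does not. We verify these claims in Sections 3.1 and 4. □

## 3 Binary Variables

### 3.1 Correlations Along an Edge

**Definition 3.1.** A *pair structure* has binary variables and an edge $\emptyset\to v$ for every variable $v$. Each of its other edges is a *step* $uv\to w$ or a *tie* $\emptyset\to uv$. □

Let $\mu,\nu\in\{\!\{\mathcal M\}\!\}$, where $\mathcal M$ is a positive PDG on a pair structure. Each variable $v$ has the same nondegenerate marginal under $\mu$ and $\nu$. So we may code it by a random variable $\xi_v$ with mean 0 and variance 1 under both. Let

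$$\rho_{uv}:=\mathbb E_\mu[\xi_u\xi_v],\qquad \epsilon_{uv}:=\mathbb E_\nu[\xi_u\xi_v]-\rho_{uv}.$$

Since $1,\xi_u,\xi_v,\xi_u\xi_v$ span the functions of $(u,v)$, the two distributions agree on $uv$ exactly when $\epsilon_{uv}=0$. We then call the pair *dead*, and otherwise *live*. The *position* of a live pair is $\kappa_{uv}:=\rho_{uv}/\epsilon_{uv}$.

**Prop 3.1.** *(a) Every tie is dead. For every step $uv\to w$, if $uv$ is dead then so are $uw$ and $vw$, and in all cases*

$$\epsilon_{uw}=\epsilon_{uv}\rho_{vw}-\epsilon_{vw}\rho_{uv},\qquad \epsilon_{vw}=\epsilon_{uv}\rho_{uw}-\epsilon_{uw}\rho_{uv}.\tag{1}$$

*(b) Conversely, suppose each pair is given numbers $\rho,\epsilon\in K$ such that $\epsilon=0$ on ties, (1) holds for all steps, and $\sum|\rho|<1$. Then there are two strictly positive distributions, with probabilities in $K$ and the same cpds along every edge, that differ on exactly the pairs with $\epsilon\ne0$.*

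If $uw$ is a tie, (1) gives $\epsilon_{vw}=\rho_{uw}\epsilon_{uv}$. Applying this to the four steps of Example 1 yields

$$\epsilon_{ab'}=\rho_{aa'}\epsilon_{a'b'}=\rho_{aa'}\rho_{bb'}\epsilon_{a'b}=\rho_{aa'}^2\rho_{bb'}\epsilon_{ab}=\rho_{aa'}^2\epsilon_{ab'}.$$

The cpd on $aa'$ is positive, so $|\rho_{aa'}|<1$, and $ab'$ is dead as promised.

In general, when $uv$ and $vw$ are live, the first equation of (1) reads

$$\epsilon_{uw}=\epsilon_{uv}\,\epsilon_{vw}\,(\kappa_{vw}-\kappa_{uv}).\tag{2}$$

We will store numbers as positions, and use (2) to compute with them.

### 3.2 Arithmetic via Positions

We need two gadgets.

- A *wire* from a pair $v_1v_2$ to a disjoint pair $v_5v_6$ has two new variables $v_3,v_4$ and the four steps $v_iv_{i+1}\to v_{i+2}$. The pairs $v_iv_{i+1}$ form its *spine*, and the pairs $v_iv_{i+2}$ are its *sides*. The wire is *tight* if we also place a tie on each side.
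- A *fork* on a pair $uv$ has one new variable $w$ and the step $uv\to w$. Its *prongs* are $uw$ and $vw$.

If the end of a wire is live, so is its whole spine, by Prop 3.1(a). If the wire is also tight, (2) shows that its two ends have the same position. If both prongs of a fork are live, then so is $uv$. Multiplying (2) by its mirror image then gives

$$(\kappa_{uw}-\kappa_{uv})(\kappa_{vw}-\kappa_{uv})=1/\epsilon_{uv}^2.\tag{3}$$

The right side is the same for all forks on $uv$, which suggests the following language.

**Definition 3.2.** A *hub constraint* $[t;(a_1,b_1),\dots,(a_k,b_k)]$ on real unknowns asserts that the products $(a_i-t)(b_i-t)$ are equal and positive. We call $t$ its *center*. Given a finite list $H$ of hub constraints, the pair structure $\mathcal G(H)$ has:

1. a pair $Q$ of new variables, whose marginal $\emptyset\to Q$ is the query;
2. for each unknown $t$, a pair $P_t$ of new variables, with a wire (not tight) from $P_t$ to $Q$;
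3. for each constraint $[t;(a_1,b_1),\dots,(a_k,b_k)]$, a pair of new variables, called its *hub*, with a tight wire from the hub to $P_t$;
4. for each $(a_i,b_i)$ in that constraint, a fork on the hub, with tight wires from its two prongs to $P_{a_i}$ and $P_{b_i}$ respectively. □

**Prop 3.2.** *(a) If $\mathcal G(H)$ does not determine its query over $K$, then $H$ has a solution in $K$.*

*(b) Suppose $H$ has a solution in $K$ in which the $j$th constraint has center $t_j$ and common product $\lambda_j^2$, where $0<\lambda_j\in K$ and $\sum_j|t_j|/\lambda_j<1$. Then $\mathcal G(H)$ does not determine its query over $K$.*

The bound in (b) keeps the correlations small enough to belong to a distribution. Hub constraints can square a number and reflect one number in another. Addition is a composition of reflections, and by reflecting a very distant point we can stay within the bound. This gives our main result.

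**Theorem 3.3.** *From a multivariate polynomial $F$ with integer coefficients, one can construct in polynomial time a pair structure $\mathcal G_F$ and a pair $Q$ with the following property. For every subfield $K\subseteq\mathbb R$, the structure $\mathcal G_F$ determines $\emptyset\to Q$ over $K$ if and only if $F$ has no zero with coordinates in $K$.*

### 3.3 Complexity of Deciding Determinacy

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to deciding whether an integer polynomial has a real zero [15]. The class $\forall\mathbb R$ consists of their complements, and lies between coNP and PSPACE.

**Corollary 3.3.1.** *Deciding whether a pair structure determines a query $\emptyset\to uv$ is $\forall\mathbb R$-complete.*

The PDGs that we actually write down have rational cpds. Restricting attention to them changes the problem.

**Corollary 3.3.2.** *Deciding whether a pair structure fails to determine a query $\emptyset\to uv$ over $\mathbb Q$ is equivalent, under computable many-one reductions, to deciding whether an integer polynomial has a rational zero. Moreover, some pair structure determines such a query over $\mathbb Q$ but not over $\mathbb R$.*

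Bounded tree-width is the usual route to tractable inference in PDGs [3], but it does not make this problem easy.

**Prop 3.4.** *There is a constant $w$ such that deciding whether a pair structure of tree-width at most $w$ determines a query $\emptyset\to uv$ is coNP-hard.*

So, unless NP = coNP, no sound and complete extension of MAC for binary variables has derivations of polynomial size that can be checked in polynomial time.

## 4 Variables with 2m Values

We now show how few extra values it takes to undo all of this. First we need a description of determinacy that ignores value sets. Starting from the edges and the trivial arrows $Z\to\emptyset$, consider the following rules, where juxtaposition denotes union.

- **M.** Given $Z\to XY$, infer $Z\to X$.
- **A.** Given $Z\to X$ and $ZX\to Y$, infer $Z\to XY$.
- **C.** Given $Z\to XY$, infer $ZX\to Y$.
- **S.** Given $X_1\to X_2,\ X_2\to X_3,\ \dots,\ X_k\to X_1$, infer $\bigcap_iX_i\to X_1$.

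The first three are the MAC rules of [1], relative to a context $Z$. The fourth is the classical device of taking the stationary distribution around a cycle of conditionals (see [5, 6]).

**Definition 4.1.** A *ranking* is a list $W_1,\dots,W_k$ of sets of variables. The *rank* of a set $A$ is the least $i$ with $W_i\subseteq A$, or $\infty$ if there is none. An arrow $S\to T$ is *level* if $S$ and $S\cup T$ have the same rank. A ranking is *separating* if every edge is level and the query is not. □

For instance, $ab,\ a'b,\ a'b',\ ab'$ is a separating ranking for Example 1.

Separating rankings can be found greedily, much as in Pearl's System Z [8]. Call $W$ *free* for a set $E$ of edges if every edge of $E$ whose scope contains $W$ also contains $W$ among its sources. The empty set is free, and unions of free sets are free. So every set $A$ has a largest free subset $\mathrm{core}_E(A)$.

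**Algorithm 1** (deciding the query $X\to Y$). Let $E$ be the set of all edges, and repeat:

1. If $\mathrm{core}_E(X\cup Y)\not\subseteq X$, return *no*.
2. Find an edge $S\to T$ in $E$ with $W:=\mathrm{core}_E(S)\not\subseteq X\cup Y$. If there is none, return *yes*.
3. Delete from $E$ every edge whose sources include all of $W$.

**Theorem 4.1.** *Let $m\geq1$. Suppose every edge of $\mathcal G$ has at most $m$ sources and every variable has at least $2m$ values. Then the following are equivalent:*

*(a) $\mathcal G$ determines $X\to Y$;*

*(b) Algorithm 1, which runs in time polynomial in the numbers of variables and edges, returns yes;*

*(c) there is no separating ranking;*

*(d) $X\to Y$ is derivable by rules M, A, C and S.*

The point of the theorem is the bound $2m$. Secret sharing is a known way to make two distributions agree on prescribed marginals [7], but it produces distributions with zeros, and its alphabets grow with the family of sets involved. We instead perturb the uniform distribution once for each set of the ranking. With $2m$ values, the linear system for each perturbation has a Cauchy matrix of full row rank.

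Taking $m=1$ shows that structures with at most one source per edge are easy even for binary variables. So the two sources in Section 3 are the fewest possible, unless P = NP. Taking $m=2$ shows that pair structures become easy as soon as their variables are given four values.

## 5 Discussion

One might hope that what follows from a collection of cpds could be read off its graph. This is true when the variables are large relative to the number of sources. For binary variables, the same question is as hard as solving polynomial equations, and even the field from which probabilities are drawn can change the answer. All of our counterexamples are strictly positive distributions, so none of this comes from conditioning on null events.

Our results concern *all* positive cpds on a structure, and say nothing about generic ones. They also leave two questions open:

1. What happens for ternary variables and edges with two sources?
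2. Must the number of values in Theorem 4.1 grow with $m$? Example 1 shows only that two values are too few.

## A Proofs and Lemmas

### A.1 Inconsistent PDGs

*Proof of Prop 2.1.* If $\mathcal M$ is consistent then $[\![\mathcal M]\!]^*_0=\{\!\{\mathcal M\}\!\}$, and otherwise $\mathcal M$ settles every query vacuously. This gives the "if" direction.

For the converse, it suffices to find a positive PDG $\mathcal M'$ on $\mathcal G$ with $[\![\mathcal M]\!]^*_0\subseteq\{\!\{\mathcal M'\}\!\}$. By [3, Prop 3], any two minimizers of $Inc_{\mathcal M}$ satisfy $\mu_1(s,t)\mu_2(s)=\mu_2(s,t)\mu_1(s)$ along every edge. Give $\mathcal M'$ the common conditional $\mu(\cdot\mid s)$ when some minimizer has $\mu(s)>0$, and the uniform distribution otherwise.

It remains to check positivity. Suppose a minimizer has $\mu(s)>0=\mu(s,t)$, and mix it with weight $\delta$ of the uniform distribution. Since $\mathcal M$ is positive, $Inc_{\mathcal M}$ is a finite linear function minus a positive combination of terms $\mu(s',t')\log\frac{\mu(s')}{\mu(s',t')}$. These terms are concave and nonnegative, so each falls by at most $O(\delta)$. The term for $(s,t)$ rises from 0 to order $\delta\log(1/\delta)$. Thus $Inc_{\mathcal M}$ decreases for small $\delta$, a contradiction.

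Finally, $\langle\!\langle\mathcal M+p\rangle\!\rangle_0=\min_\mu\big[Inc_{\mathcal M}(\mu)+\beta\boldsymbol D(\mu(Y)\|p)\big]$. This is at least $\langle\!\langle\mathcal M\rangle\!\rangle_0$, with equality exactly when $p=\mu(Y)$ for some $\mu\in[\![\mathcal M]\!]^*_0$. The last claim follows. □

### A.2 Binary Variables

*Proof of Prop 3.1.* (a) Ties are dead by definition. Consider a step $uv\to w$. If $uv$ is dead, then $\mu$ and $\nu$ agree on $uvw$, so all three pairs are dead and (1) holds.

Suppose instead that $uv$ is live. Under the cpd of the step, the conditional mean of $\xi_w$ has the form $c_0+c_1\xi_u+c_2\xi_v+c_3\xi_u\xi_v$. Since $\xi_w$ has mean zero under both distributions,

$$c_0+c_3\rho_{uv}=0=c_0+c_3(\rho_{uv}+\epsilon_{uv}).$$

Hence $c_3=c_0=0$. Multiplying the conditional mean by $\xi_u$ or $\xi_v$ and taking expectations gives

$$\rho_{uw}=c_1+c_2\rho_{uv},\quad \rho_{vw}=c_2+c_1\rho_{uv},\quad \epsilon_{uw}=c_2\epsilon_{uv},\quad \epsilon_{vw}=c_1\epsilon_{uv}.$$

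Substituting these verifies (1).

(b) Let the variables take values $\pm1$, and put

$$f(x)=1+\sum\rho_{uv}x_ux_v,\qquad s(x)=\sum\epsilon_{uv}x_ux_v.$$

Let $\mu$ and $\nu$ have densities $f$ and $f+\theta s$ relative to the uniform distribution. Both are strictly positive for a small enough rational $\theta>0$.

Marginalizing to a set keeps just the terms inside it. So single variables are uniform under both distributions, and the two differ on a pair exactly when its $\epsilon$ is nonzero. They have the same cpd on a step $uv\to w$ if and only if

$$(\epsilon_{uv}x_ux_v+\epsilon_{uw}x_ux_w+\epsilon_{vw}x_vx_w)(1+\rho_{uv}x_ux_v)=\epsilon_{uv}x_ux_v\,(1+\rho_{uv}x_ux_v+\rho_{uw}x_ux_w+\rho_{vw}x_vx_w).$$

The constant terms and the coefficients of $x_ux_v$ always agree. Equating the coefficients of $x_ux_w$ and $x_vx_w$ gives (1). □

*Proof of Prop 3.2.* (a) Suppose a positive PDG $\mathcal M$ with entries in $K$ does not settle the query. The polytope $\{\!\{\mathcal M\}\!\}$ is defined over $K$, so its vertices have coordinates in $K$. Two of them, $\mu$ and $\nu$, must differ on $Q$.

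Then $Q$ is live. By the wires, so is every $P_t$, every hub and every prong. Assign to each unknown $t$ the position of $P_t$. A position is a ratio $\mathrm{Cov}_\mu/(\mathrm{Cov}_\nu-\mathrm{Cov}_\mu)$, which may be computed with the variables coded as 0 and 1, so it lies in $K$. The tight wires give each hub and prong the value of its unknown. By (3), every constraint holds.

(b) We construct numbers for Prop 3.1(b), using a small rational $\delta>0$. For hubs, prongs and spine pairs we specify $\epsilon$ and $\kappa$, and set $\rho=\kappa\epsilon$.

- A hub $uv$ with center $t$ and common product $\lambda^2$ gets $\epsilon=1/\lambda$ and $\kappa=t$.
- For its fork with new variable $w$ and unknowns $(a,b)$, the prong $uw$ gets $\epsilon=\delta(b-t)/\lambda$ and $\kappa=a$. The prong $vw$ gets $\epsilon=\delta$ and $\kappa=b$.
- On a tight wire ending at $P_t$, the three inner spine pairs get $\epsilon=\delta^2,\delta^3,\delta^4$ in order, and $P_t$ gets $\epsilon=\delta^5$. All four get $\kappa=t$.
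- On a wire ending at $Q$, the inner spine pairs get $\epsilon=\delta^6,\delta^7,\delta^8$, and $Q$ gets $\epsilon=\delta^9$. All four get $\kappa=0$.

Each fork satisfies (2) and its mirror image, and hence (1), because $(a-t)(b-t)=\lambda^2$.

Now consider a step $uv\to w$ of a wire, with spine pairs $uv,vw$ and side $uw$. Define $\epsilon_{uw}$ by (2), and put

$$\rho_{uw}=\epsilon_{vw}/\epsilon_{uv}+\epsilon_{uw}\kappa_{uv}.$$

This is exactly what (1) requires. Positions are constant along a tight wire, so its sides get $\epsilon=0$, as their ties demand.

The three inner spine pairs and four sides of a wire are distinct, and each contains a variable belonging only to that wire. So no pair has been assigned twice. Give all remaining pairs $\rho=\epsilon=0$.

All positions are independent of $\delta$, and $\epsilon_{vw}/\epsilon_{uv}=O(\delta)$ along every wire. Therefore, as $\delta\to0$, every $\rho$ tends to 0 except those of the hubs, which equal $t_j/\lambda_j$. Thus $\sum|\rho|<1$ for small $\delta$. Since $\epsilon_Q\neq0$, the common cpds of the two distributions from Prop 3.1(b) form the required PDG. □

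A *basic system* is a list of equations $x+y=z$ and $x^2=z$, where each of $x,y,z$ is an unknown or the constant 1. A solution is required to have $x\ne0$ in every equation of the second kind.

**Lemma A.1.** *From a basic system $\Sigma$ one can construct in polynomial time a list $H$ of hub constraints with the following property. For every subfield $K\subseteq\mathbb R$, the structure $\mathcal G(H)$ fails to determine its query over $K$ if and only if $\Sigma$ has a solution in $K$.*

*Proof.* We use two abbreviations.

- $\mathrm{Apart}(a,b)$ is the constraint $[a;(b,e)]$, with $e$ a new unknown. It forces $a\neq b$.
- $\mathrm{Reflect}(a,t,b)$ is $[t;(a,a),(b,b)]$ together with $\mathrm{Apart}(a,b)$. It forces $b=2t-a$.

The list $H$ uses the unknowns of $\Sigma$ and two more, $o$ and $\iota$, with $\iota$ written in place of the constant 1. It contains $\mathrm{Apart}(o,\iota)$. For each equation $x^2=z$, it contains $[o;(x,x),(z,\iota)]$. For each equation $x+y=z$, it has new unknowns $n_0,\dots,n_3$ and contains

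$$\mathrm{Reflect}(n_0,x,n_1),\quad \mathrm{Reflect}(n_1,o,n_2),\quad \mathrm{Reflect}(n_2,y,n_3),\quad \mathrm{Reflect}(n_0,z,n_3).$$

Suppose the query is not determined over $K$. By Prop 3.2(a), $H$ has a solution in $K$. Hub constraints are preserved by applying an invertible affine map to all unknowns, so we may assume $o=0$ and $\iota=1$. The squaring constraints then say $x^2=z>0$. The four reflections say $2x+2y-n_0=n_3=2z-n_0$. So $\Sigma$ is solved.

Conversely, take a solution of $\Sigma$ in $K$, and put $o=0$ and $\iota=1$. We check the hypothesis of Prop 3.2(b).

- Each squaring constraint has center 0 and $\lambda=|x|>0$, so it contributes nothing to $\sum_j|t_j|/\lambda_j$.
- Let each $n_0$ be a large integer, and define $n_1,n_2,n_3$ by reflection. Each constraint $[t;(a,a),(b,b)]$ then has $a\neq b$, a fixed center, and $\lambda=|a-t|$ as large as we like.
- Having fixed these, satisfy each $\mathrm{Apart}(a,b)$ by $e=a+\lambda^2/(b-a)$, with $\lambda$ a large integer.

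The sum can thus be made less than 1. □

*Proof of Theorem 3.3.* By Lemma A.1, it suffices to build a basic system that is solvable in $K$ exactly when $F$ has a zero in $K$.

Evaluate $F$ by a polynomial-length sequence of additions, subtractions and multiplications, starting from its arguments and 1. Represent each argument and intermediate value as a difference of two unknowns, with $1=(1+1)-1$. Negation swaps the two, and

$$(a-b)+(c-d)=(a+c)-(b+d),\qquad (a-b)(c-d)=(ac+bd)-(ad+bc).$$

So only sums and products of unknowns are needed. Express a product $z=xy$ as $(x+y)^2=x^2+y^2+(z+z)$, with a new unknown for each subterm. If $a-b$ represents the value of $F$, finish with $a+1=z$ and $b+1=z$ for a new unknown $z$.

Any solution in $K$ yields a zero of $F$ in $K$. Conversely, given a zero, write each coordinate as a difference of positive elements of $K$. Then all unknowns receive positive values, so in particular the squared ones are nonzero. □

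For the corollaries, note that $\mathcal M$ fails to settle $\emptyset\to uv$ exactly when two members of $\{\!\{\mathcal M\}\!\}$ have different marginals on $uv$.

*Proof of Corollary 3.3.1.* Hardness is Theorem 3.3 with $K=\mathbb R$.

For membership, the condition above involves only the marginals of two distributions on the scopes of the edges and on $uv$. These tables have polynomially many entries, say $N$. By Carathéodory's theorem, each distribution can be replaced by one with at most $N+1$ atoms and the same tables.

Introduce real unknowns for the cpd entries, for the weights of the atoms, and for the coordinates of the atoms, the last constrained by $z(z-1)=0$. Every table entry is then a polynomial in these unknowns. So failure of determinacy is an existential sentence over the reals of polynomial size, and deciding such sentences is in $\exists\mathbb R$ [15]. □

*Proof of Corollary 3.3.2.* One reduction is Theorem 3.3 with $K=\mathbb Q$.

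For the other, when the cpds are rational the two distributions may be taken to be rational vertices of $\{\!\{\mathcal M\}\!\}$. Writing out their full tables, failure over $\mathbb Q$ becomes an existential sentence about polynomial equations and inequalities in rational unknowns. Express nonnegativity by sums of four squares, and $x\neq0$ by $\exists y\,(xy=1)$. Then combine the equations, using sums of squares for conjunctions and products for disjunctions. The result is a single polynomial equation.

For the last claim, take $F=x^2-2$. □

*Proof of Prop 3.4.* We reduce from Partition: given positive integers $a_1,\dots,a_n$ in binary, is $\sum\pm a_i=0$ for some choice of signs?

Compute $b_i=a_i^2$ from 1 by a chain of equations of the forms $c+c=c'$ and $c+1=c'$. Add the equations $e_i^2=b_i$ and $s_{i-1}+e_i=s_i$, where $s_n$ and $s_0$ are the same unknown. This basic system is solvable exactly when the answer is yes. The graph joining unknowns that share an equation is a cycle of triangles with pendant paths, so it has bounded tree-width.

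Now apply Lemma A.1. Each unknown and each equation contributes a gadget with boundedly many variables. A gadget meets the rest of the structure only in $Q$, $P_o$, $P_\iota$ and the pairs of its own unknowns. Take a tree decomposition of the graph above, replace each unknown $t$ by $P_t$, add $Q$, $P_o$ and $P_\iota$ to every bag, and attach one new bag for each gadget. The result is a tree decomposition of bounded width. □

### A.3 Variables with 2m Values

Let $d=2m$ and $\omega=e^{2\pi i/d}$, and suppose for now that every variable takes values in $\mathbb Z_d$. For a function $f$ of all the variables, let $E_vf$ be its average over $v$, and let $f_A$ be its average over all variables outside $A$. Norms are sup norms. For a nonempty set $W$, define

$$g^W(x):=\sum_{j=1}^{d-1}\frac{\omega^{\,j\sum_{v\in W}x_v}}{1-\omega^j}.$$

This function is real, because the terms for $j$ and $d-j$ are conjugate. It is not identically zero, it depends only on $W$, and $E_vg^W=0$ for every $v\in W$.

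**Lemma A.2.** *Let $1\le|W|\le m$. There is a constant $C$ such that, for every real function $\tau$, some real function $h$ satisfies $\|h\|\le C\|\tau\|$ and*

$$E_vh=0,\qquad E_v(g^Wh)=E_v\tau\qquad\text{for all }v\in W.$$

*Proof.* Expand in the characters $\omega^{a\cdot x}$. The operator $E_v$ keeps exactly the frequencies with $a_v=0$. Call $a$ *low* if $a_v=0$ for some $v\in W$. We need $\hat h$ to vanish, and $\widehat{g^Wh}$ to equal $\hat\tau$, at all low frequencies.

Multiplication by $g^W$ shifts frequencies by multiples of the indicator vector $\mathbf 1_W$. So we can treat each line $\{b+k\mathbf 1_W:k\in\mathbb Z_d\}$ separately. The low points of this line are indexed by $L=\{-b_v:v\in W\}$, and $|L|\le m\le d-|L|$. The equations to solve are

$$\sum_{l\notin L}\frac{\omega^l}{\omega^l-\omega^k}\;\hat h(b+l\mathbf 1_W)=\hat\tau(b+k\mathbf 1_W)\qquad(k\in L).$$

Up to nonzero column factors, the matrix is a Cauchy matrix on distinct points, so all its square submatrices are invertible. It has at least as many columns as rows, and hence a right inverse. Fixing one for each line makes $h$ a linear function of $\tau$, which gives $C$. Since $g^W$ and $\tau$ are real, we may replace $h$ by its real part. □

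**Lemma A.3.** *Let $W_1,\dots,W_k$ be a ranking by nonempty sets, with $|W_i|\le m$ for $i<k$. If all variables have at least $2m$ values, there are strictly positive distributions $\mu,\nu$ with the following property. The ratio $\nu(A)/\mu(A)$ of their marginals on $A$, as a function of the world, depends only on the rank of $A$. It is identically 1 for rank $\infty$, and not identically 1 for rank $k$.*

*Proof.* First let all value sets be $\mathbb Z_d$. We prove the following by downward induction on $i$.

> For every $\eta>0$ there are real functions $f,s,g_i,\dots,g_k$ such that $f$ has mean 1, $\|f-1\|<\eta$, and $g_k\not\equiv0$. For every set $A$, we have $s_A=g_jf_A$ if $j$ is the least index $\ge i$ with $W_j\subseteq A$, and $s_A=0$ if there is no such index.

For $i=k$, take $f=1$ and $s=g_k=g^{W_k}$.

Now take functions for $i+1$, with tolerance $\eta'$. By scaling $s$ and all the $g_j$ by a common positive factor, we may assume $\|s\|<\eta'$. Let $g_i=g^{W_i}$, and apply Lemma A.2 to $W_i$ with $\tau=s-g_i(f-1)$. Put

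$$f'=f+h,\qquad s'=g_if'.$$

For $v\in W_i$, we have $E_vf'=E_vf$ and

$$E_vs'=E_vg_i+E_v\big(g_i(f-1)\big)+E_v\tau=E_vs.$$

So $f'$ has mean 1, and nothing changes on sets $A\not\supseteq W_i$. On sets $A\supseteq W_i$, we have $s'_A=g_if'_A$. Finally, $\|f'-1\|\le\eta'+C(1+\|g_i\|)\eta'$, which is below $\eta$ for small $\eta'$. This completes the induction.

Take $i=1$ and $\eta<1$. The case $A=\emptyset$ shows that $s$ has mean zero. Let $\mu$ and $\nu$ have densities $f$ and $f+\theta s$, for a small $\theta>0$. The ratio of their marginals is $1+\theta g_j$ on sets of rank $j$, and 1 on sets of rank $\infty$.

For larger value sets, map each one onto $\mathbb Z_d$. Draw a world from $\mu$ or $\nu$, and replace each coordinate by an independent uniform element of its preimage. This preserves positivity and all the ratios. □

*Proof of Theorem 4.1.* To compute $\mathrm{core}_E(A)$, start from $W=A$. While some edge $S\to T$ of $E$ has $W\subseteq S\cup T$ and $W\not\subseteq S$, replace $W$ by $W\cap S$. Every free subset of $A$ survives this process, so it ends at the core. Each round of Algorithm 1 that does not return deletes an edge, so the algorithm takes polynomial time.

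**(a) ⇒ (b).** Suppose the algorithm returns *no*. Let $W_1,\dots,W_{k-1}$ be the sets chosen in line 2, and let $W_k$ be the final $\mathrm{core}_E(X\cup Y)$. These sets are nonempty, and all but the last have at most $m$ elements.

Consider an edge whose scope has finite rank $i$. None of $W_1,\dots,W_{i-1}$ lies among its sources, so it was still in $E$ in round $i$. As $W_i$ was free, it lies among the sources. Thus every edge is level. On the other hand, $X\cup Y$ has rank $k$ and $X$ has rank $\infty$.

Take $\mu,\nu$ from Lemma A.3. Two positive distributions have the same cpd on $S\to T$ exactly when their ratios on $S$ and on $S\cup T$ coincide. So $\mu$ and $\nu$ agree along all edges and disagree on the query, and (a) fails.

**(b) ⇒ (c).** Suppose the algorithm returns *yes* with edges $E$ remaining, and that $W_1,W_2,\dots$ is a separating ranking. Then $X\cup Y$ has some finite rank $j$, and $W_j\not\subseteq X$. Let $i\le j$ be least such that $W_i$ lies in $X\cup Y$ or in the scope of an edge of $E$. Any edge of $E$ whose scope contains $W_i$ has a scope of rank $i$, and is level. Hence $W_i$ is free for $E$.

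If $i=j$, then $\mathrm{core}_E(X\cup Y)\supseteq W_j$, so line 1 would have returned *no*. If $i<j$, then $W_i\not\subseteq X\cup Y$, and $W_i$ lies among the sources of an edge of $E$. Line 2 would then have found an edge. Either way we have a contradiction.

**(c) ⇒ (d).** Write $S\Rightarrow T$ if $S\to T$ is derivable. We build a ranking whose level arrows are exactly the derivable ones.

Suppose $S,S'\subseteq A$, with $S\Rightarrow A$ and $S'\Rightarrow A$. Rule **M** gives $S\Rightarrow S'$ and $S'\Rightarrow S$. Rule **S** then gives $S\cap S'\Rightarrow S$, and rule **A** gives $S\cap S'\Rightarrow A$. So there is a least subset $b(A)$ of $A$ with $b(A)\Rightarrow A$.

If $b(A)\subseteq B\subseteq A$, then $b(B)=b(A)$. Indeed, **M** gives $b(A)\Rightarrow B$, while **C** and **A** give $b(B)\Rightarrow A$. Together with **C**, this shows that $S\Rightarrow T$ if and only if $b(S)=b(S\cup T)$.

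Call $W$ *minimal* if $b(W)=W$. By the previous paragraph, every $b(A)$ is minimal. By rule **S**, all minimal sets on a cycle of $\Rightarrow$ equal their intersection. So we can list the minimal sets with $W$ before $W'$ whenever $W\Rightarrow W'$ and $W\ne W'$. By **M**, the first listed subset of $A$ is $b(A)$.

In this ranking, therefore, the level arrows are the derivable ones. All edges are level, so by (c) the query is level too, and hence derivable.

**(d) ⇒ (a).** Fix a positive PDG $\mathcal M$. We show by induction that each derivable arrow carries a positive cpd matched by every $\mu\in\{\!\{\mathcal M\}\!\}$. For **M**, **A** and **C**, this cpd is the usual sum, product or quotient.

For **S**, let $Z=\bigcap_iX_i$. Each premise defines a Markov kernel from values of $X_i$ to values of the next set on the cycle. This kernel copies the shared variables and samples the others with full support. The composite kernel $P$ preserves the value of $Z$, and leaves the marginal $\mu(X_1)$ invariant.

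Every variable of $X_1\setminus Z$ is absent from some $X_i$, and is sampled afresh when it returns. Hence $P(x'\mid x)>0$ whenever $x$ and $x'$ agree on $Z$. For each value $z$ of $Z$, then, $P$ restricts to a positive stochastic matrix, which has a unique stationary distribution $q(\cdot\mid z)$, itself positive. Invariance gives $\mu(\cdot,z)=\mu(z)\,q(\cdot\mid z)$, as desired. □
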